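\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\O{\Omega}
\def\ox{\bar{x}}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\dd{\delta}
\def\d{{\rm d}}
\def\NT{N^{\rm top}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gph}{gph}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf OPTIMAL SMOOTH PENALTIES FOR\\ LOCALLY CONTRACTIBLE CONSTRAINT SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
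\end{center}

{\small\noindent{\bf Abstract.} A constraint set can be penalized in many ways, and the feasible limits of approximate stationary solutions depend on the choice. We ask which of these limits a better choice can remove. We answer this question for $C^1$ objectives and every closed locally contractible set $\O\subset\R^n$, in particular for every closed semialgebraic set. A point where the weak slope of the objective on $\O$ vanishes is such a limit for every Clarke regular penalization whose slack variables can be chosen continuously on $\O$. Our main theorem is a uniform converse: there is a single $C^\infty$ penalty function, with $3n+2$ slack variables, that has no other feasible limits for any objective. This is an existence result, and slack variables cannot be omitted in general. For finite unions of polyhedra, we describe the unavoidable limits through the contractibility of the sets of feasible descent directions. If such a union has a nonconvex component, then no penalization of the above kind guarantees even M-stationarity. For complementarity constraints under linear independence, the unavoidable limits are exactly the C-stationary points. Without linear independence, it is undecidable whether a given point is unavoidable.}

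\section{Introduction}
A penalty method for the problem
\begin{equation}\label{P}
\mbox{minimize}\;\;\ph(x)\quad\mbox{subject to}\;\;x\in\O
\end{equation}
starts from a description of the closed set $\O\subset\R^n$. Typically one introduces slack variables $z$, writes the constraints as $G(x,z)\in Y$, and works with
\begin{equation}\label{frho}
f_\rho(x,z):=\ph(x)+\rho\,\dist(G(x,z);Y).
\end{equation}
Mohammadi \cite{moh} studied how much the stationary points of \eqref{frho} reveal about \eqref{P}, with emphasis on sets that are not Clarke regular. In \cite[Definition~4.1]{moh}, a point $p=(x,z)$ is an \emph{$\ve$-approximate stationary solution} if, for some $\rho\ge0$,
\begin{equation}\label{apps}
\dist(G(p);Y)\le\ve\quad\mbox{and}\quad\min_{\|w\|\le1}\d f_\rho(p)(w)\ge-\ve,
\end{equation}
where $\d f_\rho$ is the subderivative. For smooth $\ph$, $G$ and convex $Y$, such points can be obtained from a smooth equation \cite[Theorem~4.6]{moh}, and they satisfy approximate KKT conditions \cite[Example~4.3]{moh}.

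The value of the test \eqref{apps} is measured by the limits of the points that pass it as $\ve\downarrow0$. For a \emph{fixed} description of $\O$, such limits are the subject of sequential optimality conditions; see \cite{ams,amrs,ahmrs,meh}. But every closed set has many smooth descriptions, and much work has gone into finding good ones. For complementarity constraints, the relaxation of Scholtes \cite{sch} leads to C-stationary points. Later relaxations reach M-stationary points when their subproblems are solved exactly, but Kanzow and Schwartz \cite{ks} showed, scheme by scheme, that this gain is lost with inexact solutions. One may therefore ask whether some other description does better, and whether a given set has a best description.

We settle both questions when $\ph$ is $C^1$ and $\O$ is locally contractible. The answer involves the weak slope $|d\ph|_\O$ of metric critical point theory \cite{dm,kat,is}. This is the best rate at which $\ph$ can be decreased by a motion that is feasible and \emph{continuous in the starting point}. Theorem~\ref{lower} shows that a point with $|d\ph|_\O(\ox)=0$ is a limit of approximate stationary solutions for every Clarke regular penalization with continuously chosen slack variables. Our main result, Theorem~\ref{main}, constructs one $C^\infty$ function $P\ge0$ on $\R^n\times\R^{3n+2}$ with zero set $\O\times\{0\}$ such that
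\begin{equation}\label{dual}
\liminf_{p\to(\ox,0)}\;\inf_{\rho\ge0}\|\nabla(\ph+\rho P)(p)\|=|d\ph|_\O(\ox)=\dist\big(-\nabla\ph(\ox);\NT_\O(\ox)\big)
\end{equation}
for \emph{all} $C^1$ objectives $\ph$ and all $\ox\in\O$. Here $\NT_\O$ is a normal cone that depends on $\O$ alone. Thus $P$ is optimal for every objective at once, both in the limits that it admits and in the size of the residual near every other feasible point.

The paper is arranged as follows. Section~\ref{s2} introduces the cone $\NT_\O$ and two tools for building deformations. Section~\ref{s3} identifies limits that cannot be avoided, and Section~\ref{s4} constructs the optimal penalty. In Section~\ref{s5} we compute $\NT_\O$ for disjunctive, complementarity, sparsity and rank constraints. There we also prove the undecidability result and show that slack variables may be necessary.

\section{Preliminaries on slopes and normal cones}\label{s2}
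We follow the notation of \cite{rw}. Norms are Euclidean, $\B$ is the closed unit ball, and $\B_r(x):=x+r\B$. Throughout, $\O\subset\R^n$ is nonempty and closed, and $\ph\colon\R^n\to\R$ is $C^1$. The tangent, Fr\'echet normal and limiting normal cones are $T_\O$, $\widehat N_\O$ and $N_\O$. A feasible point $\ox$ is \emph{d-stationary} if $-\nabla\ph(\ox)\in\widehat N_\O(\ox)$, and \emph{M-stationary} if $-\nabla\ph(\ox)\in N_\O(\ox)$. For a locally Lipschitz function $f$, the residual in \eqref{apps} is
$$\res f(p):=-\min_{\|w\|\le1}\d f(p)(w).$$
It equals $\|\nabla f(p)\|$ when $f$ is $C^1$. We call $f$ \emph{Clarke regular} if $\d f(p)(w)$ always equals the Clarke derivative $f^\circ(p;w)$, which is convex in $w$ and upper semicontinuous in $p$. Finite convex functions composed with $C^1$ mappings, and sums of these, are Clarke regular \cite{cla}.

We use two facts from the theory of retracts \cite{hu}. First, a closed set $\O\subset\R^n$ is locally contractible if and only if there is a continuous \emph{retraction} $R$ of an open neighborhood of $\O$ onto $\O$, with $R(x)=x$ on $\O$. Closed semialgebraic sets, closed sets definable in an o-minimal structure, and finite unions of closed convex sets are of this type. Second, if $D\subset\R^n$ is locally compact, locally contractible and contractible, then every continuous map into $D$ from a closed subset of a metric space extends to the whole space. The empty set is \emph{not} contractible.

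\begin{Definition}[\bf weak slope \cite{dm} and topological normal cone]\label{ws}
A deformation of rate $\sigma\ge0$ for $\ph$ at $\ox\in\O$ is a continuous map $H\colon(\O\cap\B_\dd(\ox))\times[0,\dd]\to\O$, with $\dd>0$, such that
$$\|H(y,t)-y\|\le t\quad\mbox{and}\quad\ph(H(y,t))\le\ph(y)-\sigma t.$$
The weak slope $|d\ph|_\O(\ox)$ is the supremum of these rates, and $\ox$ is critical if $|d\ph|_\O(\ox)=0$. We write $s_\O(\ox,v)$ for the weak slope of $-\la v,\cdot\ra$, and set
$$\NT_\O(\ox):=\{v\in\R^n\mid s_\O(\ox,v)=0\}.$$
\end{Definition}

\begin{Lemma}[\bf elementary properties]\label{basic} The following assertions hold.
\begin{itemize}
\item[(1)] $|d\ph|_\O(\ox)=s_\O(\ox,-\nabla\ph(\ox))\le\dist(-\nabla\ph(\ox);\NT_\O(\ox))$.
\item[(2)] $s_\O$ is lower semicontinuous, $\gph\NT_\O$ is closed, and $\NT_\O(\ox)$ is a cone containing $N_\O(\ox)$.
\item[(3)] If $\O=F^{-1}(X)$ near $\ox$, where $X$ is closed, $F$ is $C^1$ and $\nabla F(\ox)$ is surjective, then $\NT_\O(\ox)=\nabla F(\ox)^*\NT_X(F(\ox))$.
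\end{itemize}
\end{Lemma}
\begin{proof}
Adding to $\ph$ a function with Lipschitz constant $c$ near $\ox$ reduces the rate of a deformation by at most $c$, after $\dd$ is decreased. This gives the equality in (1). It also shows that $s_\O$ is $1$-Lipschitz in $v$, which gives the inequality. A deformation at $\ox$ restricts to one at every nearby point, so $s_\O$ is lower semicontinuous. It is positively homogeneous in $v$. If $v\in\widehat N_\O(\ox)$, then $\la v,H(\ox,t)-\ox\ra\le o(t)$ for every deformation, so $s_\O(\ox,v)=0$. Passing to limits proves (2).

The vanishing of the weak slope is invariant under bi-Lipschitz changes of variables. By (1) and the inverse function theorem, (3) therefore reduces to $\NT_{X\times\R^k}=\NT_X\times\{0\}$. If the $\R^k$-component of $v$ is nonzero, a translation has positive rate. If it is zero, a deformation of $X$ gives one of $X\times\R^k$ with the same rate. The converse follows by restricting to a slice and projecting onto $X$.
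\end{proof}

\subsection{Building deformations}
The first tool is a parametric form of the gluing argument of \cite{cdm}.

\begin{Lemma}[\bf gluing of deformations]\label{glue}
Let $C\subset\O\times\R^n$ be compact and disjoint from $\gph\NT_\O$. Then there are $\kappa\in(0,1]$, $\dd_0>0$ and a continuous map $g\colon\O\times\R^n\times[0,\dd_0]\to\O$ such that $g=g(y,v,\dd)$ satisfies
$$\|g-y\|\le\dd,\qquad\la v,g-y\ra\ge\kappa\|g-y\|,\qquad\mbox{and}\quad\la v,g-y\ra\ge\kappa\dd\;\mbox{ if }(y,v)\in C.$$
\end{Lemma}
\begin{proof}
Choose $\kappa$ with $s_\O>2\kappa$ on $C$. Cover $C$ by finitely many sets
$$U_i=\{(y,v)\in\O\times\R^n\mid\|y-x_i\|<\dd_i,\;\|v-v_i\|<\kappa\},\quad i=1,\dots,N,$$
such that $-\la v_i,\cdot\ra$ has a deformation $H_i$ of rate $2\kappa$ on $(\O\cap\B_{2\dd_i}(x_i))\times[0,2\dd_i]$. Take continuous $\pi_i\ge0$ with compact support in $U_i$ and $\sum_i\pi_i\le1$, with equality on $C$. For $\dd\le\dd_0:=\min_i\dd_i$ put $y_0:=y$. Let $y_i:=H_i(y_{i-1},\dd\pi_i(y,v))$ if $(y,v)\in U_i$, and $y_i:=y_{i-1}$ otherwise. These points are well defined and continuous in $(y,v,\dd)$. They satisfy $\|y_i-y_{i-1}\|\le\dd\pi_i$ and $\la v,y_i-y_{i-1}\ra\ge\kappa\dd\pi_i$. Hence $g:=y_N$ has the stated properties.
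\end{proof}

\begin{Lemma}[\bf approximate deformations suffice]\label{approx}
Let $\O$ be locally contractible, $\ox\in\O$ and $r,\sigma>0$. Assume that for every $\ve>0$ there is a continuous map $A\colon(\O\cap\B_r(\ox))\times[0,r]\to\R^n$ with
$$\|A(y,t)-y\|\le t,\qquad\dist(A(y,t);\O)\le\ve,\qquad\ph(A(y,t))\le\ph(y)-\sigma t+\ve.$$
Then $|d\ph|_\O(\ox)\ge\sigma$.
\end{Lemma}
\begin{proof}
On $\B_{2r}(\ox)$ we have $R(x)-x\to0$ uniformly as $\dist(x;\O)\to0$. Composing with $R$, we thus obtain for every $\ve>0$ a continuous map $H$ into $\O$ with
$$H(y,0)=y,\qquad\|H(y,t)-y\|\le t+\ve,\qquad\ph(H(y,t))\le\ph(y)-\sigma t+\ve.$$
Fix a small $\gamma>0$, put $t_j:=2^{-j}r/4$ for $j\ge0$, and let $H_j$ be such a map with $\ve=\gamma t_{j+1}$. For $y\in\O\cap\B_{r/2}(\ox)$ and $t=(1-\alpha)t_{j+1}+\alpha t_j$ with $\alpha\in[0,1]$, define
$$\widetilde H(y,t):=H_j\big(H_{j+1}(y,(1-\alpha)t_{j+1}),\,\alpha t_j\big),\qquad\widetilde H(y,0):=y.$$
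Adjacent formulas both give $H_j(y,t_j)$ at $t=t_j$. Moreover, $\|\widetilde H(y,t)-y\|\le(1+2\gamma)t$ and $\ph(\widetilde H(y,t))\le\ph(y)-(\sigma-2\gamma)t$. In particular, $\widetilde H$ is continuous at $t=0$ as well. Rescaling time gives a deformation of rate $(\sigma-2\gamma)/(1+2\gamma)$. Now let $\gamma\downarrow0$.
\end{proof}

\section{Unavoidable limits}\label{s3}
We first specify the penalizations that are being compared. The number $m$ of slack variables is arbitrary and may be zero.

\begin{Definition}[\bf regular schemes and smooth reformulations]\label{scheme}
Let $\zeta\colon\O\to\R^m$ be continuous. A regular scheme for $\O$ with slack map $\zeta$ is a sequence of locally Lipschitz, Clarke regular functions $P_k\colon\R^n\times\R^m\to[0,\infty)$ with two properties.
\begin{itemize}
\item[{\bf(S1)}] If $(x_k,z_k)$ and $P_k(x_k,z_k)$ are bounded along a subsequence, then $\dist(x_k;\O)\to0$ along it.
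\item[{\bf(S2)}] There are continuous maps $e_k\colon\O\to\R^n\times\R^m$ such that $e_k(x)\to(x,\zeta(x))$ and $P_k(e_k(x))\to0$, uniformly on compact subsets of $\O$.
\end{itemize}
A smooth reformulation of $\O$ with slack map $\zeta$ is a system $G(x,z)\in Y$, with $G$ of class $C^1$ and $Y$ closed and convex, that implies $x\in\O$ and holds at $(x,\zeta(x))$ for every $x\in\O$.
\end{Definition}

A smooth reformulation gives the regular schemes $P_k=\rho_k\dist^\alpha(G(\cdot);Y)$ for $\alpha\ge1$ and $\rho_k\to\infty$, with the distance taken in any norm. Relaxations are covered too. Suppose that $C^1$ systems $G_k(x)\in Y_k$, with $Y_k$ closed and convex, define sets $\O_k\supset\O$ whose outer limit is $\O$. Take $P_k=\rho_k\dist(G_k(\cdot);Y_k)$ with $\rho_k\ge k$ so large that $P_k(x)\ge k$ whenever $\|x\|\le k$ and $\dist(x;\O_k)\ge1/k$. This is a regular scheme.

\begin{Theorem}[\bf the weak slope bounds the residual]\label{lower}
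Let $\O$ be locally contractible, let $\{P_k\}$ be a regular scheme with slack map $\zeta$, and let $\ox\in\O$. Then there are points $p_k\to(\ox,\zeta(\ox))$ with
$$P_k(p_k)\to0\quad\mbox{and}\quad\limsup_{k\to\infty}\,\res(\ph+P_k)(p_k)\le|d\ph|_\O(\ox).$$
\end{Theorem}
\begin{proof}
Put $f_k:=\ph+P_k$ and $\bar p:=(\ox,\zeta(\ox))$. Fix $\sigma>|d\ph|_\O(\ox)$ and $r>0$, and consider the open sets
$$O_k:=\{p\mid\|p-\bar p\|<3r,\;f_k(p)<\ph(\ox)+r\}.$$
We claim that $O_k$ contains a point with $\res f_k\le\sigma$ for all large $k$. A diagonal choice then gives $p_k\to\bar p$ with the required residuals and $\limsup f_k(p_k)\le\ph(\ox)$, whence $P_k(p_k)\to0$.

Suppose that the claim fails along a subsequence. By Clarke regularity, each $p\in O_k$ has a neighborhood on which $f_k^\circ(\cdot;w)<-\sigma$ for some fixed $w\in\B$. A partition of unity gives a smooth vector field $V_k\colon O_k\to\B$ with $f_k^\circ(p;V_k(p))\le-\sigma$. Its flow $\Phi_k$ has speed at most $1$ and decreases $f_k$ at rate at least $\sigma$.

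By (S2), there is $r'\in(0,r]$ such that $e_k$ maps $\O\cap\B_{r'}(\ox)$ into $O_k\cap\B_r(\bar p)$ for large $k$. A trajectory from such a point remains in a compact subset of $O_k$ up to time $r'$, so it exists on $[0,r']$. With $\pi(x,z):=x$, define
$$A_k(y,t):=\pi\Phi_k(e_k(y),t)+y-\pi e_k(y).$$
Then $\|A_k(y,t)-y\|\le t$. The functions $P_k$ are uniformly bounded on $O_k$, so $\dist(A_k;\O)\to0$ uniformly by (S1) and (S2). Since $P_k\ge0$,
$$\ph(\pi\Phi_k(e_k(y),t))\le f_k(e_k(y))-\sigma t=\ph(y)-\sigma t+o(1)$$
uniformly, and the same bound holds for $\ph(A_k(y,t))$. Lemma~\ref{approx} gives $|d\ph|_\O(\ox)\ge\sigma$, a contradiction.
\end{proof}

\begin{Remark}[\bf comments on Theorem~\ref{lower}]\label{irreg}
The theorem is in the spirit of the stability results for minimax values in \cite{dm2}. It concerns the points accepted by a first-order stopping test, and does not say that a descent method is attracted to them. It does not cover reformulations without a continuous slack map, such as those that select a branch by a binary variable.

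Clarke regularity is essential. By \cite[Theorem~2.8]{moh}, the residual of $\ph+\rho\dist^2(\cdot;\O)$ at $x$ is the maximum of $\|\nabla\ph(x)+2\rho(x-y)\|$ over the projections $y$ of $x$ onto $\O$. Since $x-y\in\widehat N_\O(y)$, every feasible limit of points with vanishing residual is M-stationary. Corollary~\ref{dich} below shows that regular schemes cannot match this in general.
\end{Remark}

\section{An optimal smooth penalty}\label{s4}
In this section $m:=3n+2$.

\begin{Theorem}[\bf one penalty that is optimal for all objectives]\label{main}
Let $\O\subset\R^n$ be closed and locally contractible. There is a $C^\infty$ function $P\colon\R^n\times\R^m\to[0,\infty)$ with zero set $\O\times\{0\}$ such that, for every $\ox\in\O$,
\begin{equation}\label{cone}
\big[\,p_i\to(\ox,0),\;\;\rho_i\ge0,\;\;\rho_i\nabla P(p_i)\to(v,v')\,\big]\;\Longrightarrow\;v\in\NT_\O(\ox).
\end{equation}
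For this $P$, the equalities \eqref{dual} hold for every $C^1$ function $\ph$ and every $\ox\in\O$.
\end{Theorem}

The penalty is a sum of functions that vary in disjoint shells around $\O\times\{0\}$. The next lemma supplies one shell.

\begin{Lemma}[\bf construction of a shell]\label{shell}
Let $\O$ be locally contractible. Let $C\subset\R^n\times\R^n$ be a compact set of pairs $(x,v)$ with $\|v\|=1$, disjoint from $\gph\NT_\O$. Let $U$ be an open neighborhood of $\O\times\{0\}$, and let $\Lambda>0$. Then there is a $C^\infty$ function $Q\colon\R^n\times\R^m\to[0,1]$ that vanishes near $\O\times\{0\}$, equals $1$ outside $U$, and satisfies
\begin{equation}\label{steep}
\big[\,\nabla_xQ(x,z)=\alpha v,\;\;\alpha>0,\;\;(x,v)\in C\,\big]\;\Longrightarrow\;\|\nabla_zQ(x,z)\|\ge\Lambda\alpha.
\end{equation}
\end{Lemma}

It helps to think of the slack variables as the state of a walker with two feet $a,b$ near $\O$, a compass $\theta$ and a periodic clock $t$. During half of a period, $a$ rests, $b$ is placed one step ahead in the direction $\theta$, and the body moves from $a$ to $b$. Then the feet exchange roles. We arrange that from \emph{every} state the body can advance in every direction $v$ prescribed by $C$: by turning the compass if $\theta$ is far from $v$, and by running the clock otherwise.

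\begin{proof}
Fix a smooth nonincreasing function $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $i=1,\dots,5$ fix a smooth nondecreasing function $\mu_i=\mu_i(t)$ equal to $0$ for $t\le i-\frac23$ and to $1$ for $t\ge i-\frac13$.

\medskip\noindent{\it Step 1: choice of constants.}
Take a smooth $\psi\colon\R^{2n}\to[0,1]$ that equals $1$ near $C$ and whose support has a compact neighborhood $C'$ disjoint from $\gph\NT_\O$. Lemma~\ref{glue}, applied to $C'\cap(\O\times\R^n)$, gives $\kappa$, $\dd_0$ and $g$. Choose $L>0$ with $\|x\|<L$ for all $(x,v)\in C$. Next choose $\ve\in(0,\frac12)$ and $\gamma\in(0,(\kappa/64)^2)$ so small that
\begin{align}
\psi(a,\theta)=1\quad&\mbox{if }(x,v)\in C,\;\|a-x\|\le2\ve,\;\|\theta-v\|\le2\sqrt\gamma,\label{c1}\\
(x,z)\in U\quad&\mbox{if }\|x\|\le2L,\;\dist(x;\O)\le3\ve,\;\|z\|\le\ve.\label{c2}
\end{align}
Then choose $0<\dd\le\min\{\dd_0,\ve/20\}$ such that $C'$ contains the $\dd$-neighborhood of $\supp\psi$ and
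\begin{equation}\label{c3}
(22+10c)\dd\le\ve\gamma/2,\quad\mbox{where }c:=2\|\nabla\psi\|_\infty+32\|\chi'\|_\infty/\kappa.
\end{equation}
Let $\nu\colon\R^n\to[0,1]$ be smooth, equal to $1$ near $\O$, and supported in the open set where $R$ is defined and $\|R(a)-a\|<\kappa\dd/8$. On the compact set
$$Z:=\big(\supp\nu\cap\B_{2L+1}(0)\big)\times\B$$
consider the continuous map $h_0(a,\theta):=g(R(a),\theta,\dd)\in\O$. Choose $\eta\in(0,\kappa\dd/24)$ such that $\nu=1$ within distance $3\eta$ of $h_0(Z)$. Finally, take a smooth $h\colon\R^{2n}\to\R^n$ with $\|h-h_0\|\le\eta$ on $Z$. For $(a,\theta)\in Z$ and $\|b-h(a,\theta)\|\le2\eta$, the vector $b-a$ is within $\kappa\dd/4$ of $h_0(a,\theta)-R(a)$. Therefore
\begin{equation}\label{land}
\nu(b)=1,\qquad\|b-a\|\le2\dd,\qquad\mbox{and}\quad\la\theta,b-a\ra\ge\tfrac34\kappa\dd\;\mbox{ if }\psi(a,\theta)>0.
\end{equation}

\medskip\noindent{\it Step 2: the walker.}
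For $\varrho>0$ define smooth nonnegative functions of $(a,b,\theta)$ by
$$S:=\nu(a)\nu(b)\,\chi\Big(\frac{\|b-a\|}{2\dd}\Big),\quad
J_\varrho:=\nu(a)\,\chi\Big(\frac{\|b-h(a,\theta)\|}{\varrho}\Big),\quad
E:=\psi(a,\theta)\,\chi\Big(\frac{4\la\theta,b-a\ra}{\kappa\dd}\Big).$$
By \eqref{land}, for $(a,\theta)\in Z$ we have
\begin{align}
S>0\;&\Longrightarrow\;\|b-a\|<4\dd\;\mbox{ and }\;J_{6\dd}=\nu(a),\label{F1}\\
J_\eta>0\;&\Longrightarrow\;S=\nu(a)\;\mbox{ and }\;E=0.\label{F2}
\end{align}
In particular, $J_\eta\le S\le J_{6\dd}$ there. Put $\varrho(t):=6\dd(1-\mu_2)+\eta\mu_2$. For $t\in[0,5]$ define the weight $u$ and the position $\Pi$ of the state $(a,b,\theta,t)$ by
$$u:=\begin{cases}(1-\mu_1)S+\mu_1J_{6\dd},&0\le t\le1,\\ J_{\varrho(t)},&1\le t\le3,\\(1-\mu_4)J_\eta+\mu_4S,&3\le t\le5,\end{cases}$$
$$\Pi:=a+\mu_5(b-a)+r\theta,\qquad r:=\ve+\frac{\kappa\dd}{40}(t-5\mu_5)-10\dd(\mu_3-\mu_5)E.$$
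Note that $|r-\ve|\le11\dd$. For $t\in[5,10]$ use the same formulas with $t-5$ in place of $t$ and with $a$ and $b$ interchanged. On both sides of $t=5$ they read $u=S$ and $\Pi=b+(\ve+\kappa\dd(t-5)/40)\theta$. They match in the same way at $t=10\equiv0$. Hence $u$ and $\Pi$ are smooth on $\R^{3n}\times(\R/10\mathbb Z)$.

Represent the clock by $\tau\in\R^2\setminus\{0\}$ through $t=(5/\pi)\arg\tau$. In the variables $x$ and
$$y:=\big(a-x,\;b-x,\;\theta,\;\tau-(1,0)\big)\in\R^m,$$
define $Q^0$ by
\begin{equation}\label{Q0}
1-Q^0(x,y):=u\cdot\chi\Big(\frac{\|x-\Pi\|}{\dd}\Big)\cdot\chi\Big(2-\frac{1-\|\theta\|}{\gamma}\Big)\cdot\chi\big(4\,\big|\|\tau\|-1\big|\big),
\end{equation}
with $Q^0:=1$ for $\tau=0$. This is a smooth function with values in $[0,1]$. At $x\in\O$ and $y=0$ we have $a=b=\Pi=x$, $\theta=0$ and $t=0$. All four factors equal $1$ nearby, so $Q^0$ vanishes near $\O\times\{0\}$.

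Let $\|x\|\le2L$ and $Q^0(x,y)<1$. By symmetry we assume from now on that $t\in[0,5]$. All factors in \eqref{Q0} are positive, so $\nu(a)>0$ and $\|\theta\|<1$. If $\mu_5>0$, then $u=S$ and $\|b-a\|<4\dd$. Thus
\begin{equation}\label{near}
\|x-a\|\le2\dd+4\dd+\ve+11\dd\le2\ve,\qquad\dist(x;\O)\le3\ve,\qquad(a,\theta)\in Z.
\end{equation}
Also $\|b-a\|\le14\dd$, so these points $(x,y)$ form a bounded set.

\medskip\noindent{\it Step 3: the walker can always advance.}
We claim that there are constants $c_0,c_1>0$ with the following property. Whenever $(x,v)\in C$ and $Q^0(x,y)<1$, there is a velocity $(\dot x,\dot y)$ with
\begin{equation}\label{adv}
\dot Q^0\le0,\qquad\la v,\dot x\ra\ge c_0,\qquad\|\dot y\|\le c_1,
\end{equation}
where dots denote derivatives along this velocity. We always keep $a$ and $\|\tau\|$ fixed and take $\dot x:=\dot\Pi$. The second and fourth factors in \eqref{Q0} then have zero derivative. The velocities below are uniformly bounded because the data are smooth and the states lie in a compact set. We will use that a smooth nonnegative function has zero gradient at its zeros.

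{\it Case A: $\la v,\theta\ra\le1-2\gamma$.} Take $\dot t:=0$ and $\dot\theta:=(1-\gamma)v-\theta$. Then $\|\dot\theta\|\le2$ and $\la v,\dot\theta\ra\ge\gamma$. Moreover, $\la\theta,\dot\theta\ra\le0$ when $\|\theta\|\ge1-\gamma$, so the third factor in \eqref{Q0} has nonnegative derivative. It remains to choose $\dot b$.

Take $\dot b:=0$ in the following three situations:
$$t\le1\mbox{ and }S>0;\qquad3\le t<4\mbox{ and }J_\eta=0;\qquad t\ge4.$$
Here $\dot S=0$. Also $\dot J_{6\dd}=0$ in the first situation by \eqref{F1}, and $\dot J_\eta=0$ in the second. Hence $\dot u=0$. In all three situations $S>0$, so $\|b-a\|<4\dd$. It follows that $|\dot E|\le c$ and $|\dot r|\le10c\dd$.

In all other situations $t<4$, and we take $\dot b:=\nabla_\theta h(a,\theta)\dot\theta$. Then $\dot J_\varrho=0$ for every $\varrho$. If $t\le1$, then $S=0$ and so $\dot S=0$. If $t\ge2$, then $J_\eta>0$, and \eqref{F2} gives $S=\nu(a)$ and $E=0$ for all nearby $(b,\theta)$. Hence $\dot u=0$ again. Since $\mu_5=0$, and $\mu_3=0$ for $t\le2$, we also have $\dot r=0$.

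Either way $\dot\Pi=r\dot\theta+\dot r\theta$, and \eqref{c3} gives $\la v,\dot\Pi\ra\ge\ve\gamma-22\dd-10c\dd\ge\ve\gamma/2$.

{\it Case B: $\la v,\theta\ra>1-2\gamma$.} Now $\la v,\theta\ra\ge\frac12$ and $\|\theta-v\|\le2\sqrt\gamma$, so $\psi(a,\theta)=1$ by \eqref{c1} and \eqref{near}. Take
$$\dot t:=1,\qquad\dot\theta:=0,\qquad\dot b:=\frac{\varrho'(t)}{\varrho(t)}\big(b-h(a,\theta)\big).$$
Note that $\dot b=0$ unless $t\in(1,2)$, where $\Pi$ does not depend on $b$. On the three intervals that define $u$, the derivative $\dot u$ equals $\mu_1'(J_{6\dd}-S)$, $0$ and $\mu_4'(S-J_\eta)$, respectively. Thus $\dot u\ge0$. Where $\mu_3'\ne0$ we have $J_\eta=u>0$, so $\mu_3'E=0$ by \eqref{F2}. Therefore
$$\dot\Pi=\frac{\kappa\dd}{40}\,\theta+\mu_5'\,w,\qquad w:=b-a-\frac{\kappa\dd}{8}\,\theta+10\dd E\,\theta.$$
Suppose that $\mu_5'\ne0$, so that $\|b-a\|<4\dd$. If $\la\theta,b-a\ra\ge\kappa\dd/4$, then
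$$\la v,w\ra\ge\kappa\dd/4-8\dd\sqrt\gamma-\kappa\dd/8\ge0.$$
Otherwise $E=1$ and $\la v,w\ra\ge-4\dd-\dd/8+5\dd>0$. Hence $\la v,\dot\Pi\ra\ge\kappa\dd/80$ throughout Case~B. This proves \eqref{adv}.

\medskip\noindent{\it Step 4: rescaling the slack variables.}
Let $Q^1$ be any smooth function with values in $[0,1]$ that vanishes near $\O\times\{0\}$ and equals $1$ outside $U$. With $\xi(x):=\chi(\|x\|/L)$ and $\lambda>0$, put
$$Q(x,z):=\xi(x)\,Q^0(x,z/\lambda)+(1-\xi(x))\,Q^1(x,z).$$
It vanishes near $\O\times\{0\}$. For small $\lambda$ it equals $1$ outside $U$, by \eqref{c2}, \eqref{near} and the boundedness of $y$. Let $\nabla_xQ(x,z)=\alpha v$ with $\alpha>0$ and $(x,v)\in C$. Then $\xi=1$ near $x$, and $Q^0(x,z/\lambda)<1$ because the gradient is nonzero. By \eqref{adv},
$$0\ge\dot Q^0\ge\alpha c_0-c_1\|\nabla_yQ^0\|=\alpha c_0-c_1\lambda\|\nabla_zQ(x,z)\|.$$
So \eqref{steep} holds once $\lambda\le c_0/(c_1\Lambda)$.
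\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $j\ge1$ consider the compact sets
$$C_j:=\{(x,v)\mid\|x\|\le j,\;\|v\|=1,\;\dist((x,v);\gph\NT_\O)\ge1/j\}.$$
We choose open neighborhoods $U_1\supset U_2\supset\cdots$ of $\O\times\{0\}$ and functions $Q_j$ inductively. The set $U_j$ lies within distance $1/j$ of $\O\times\{0\}$, and $Q_{j-1}=0$ on $U_j$ if $j\ge2$. The function $Q_j$ is given by Lemma~\ref{shell} for $C_j$, $U_j$ and $\Lambda=j$. Then $\nabla Q_j$ vanishes outside $U_j\setminus U_{j+1}$, and these sets are disjoint. Choose $\beta_j>0$ such that the $C^j$ norm of $\beta_jQ_j$ on $\B_j(0)$ is at most $2^{-j}$. The sum $P:=\sum_j\beta_jQ_j$ is $C^\infty$ and has zero set $\O\times\{0\}$.

Take sequences as in \eqref{cone}, write $p_i=(x_i,z_i)$, and suppose that $v\notin\NT_\O(\ox)$. Then $v\ne0$. So for large $i$ we have $0\ne\nabla P(p_i)=\beta_{j_i}\nabla Q_{j_i}(p_i)$ for some index $j_i$. Here $j_i\to\infty$, since each $Q_j$ vanishes near $(\ox,0)$. The pairs $(x_i,\nabla_xP(p_i)/\|\nabla_xP(p_i)\|)$ converge to a point outside the closed set $\gph\NT_\O$, so they belong to $C_{j_i}$ for large $i$. By \eqref{steep},
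$$\|\rho_i\nabla_zP(p_i)\|\ge j_i\,\|\rho_i\nabla_xP(p_i)\|\to\infty,$$
a contradiction. This proves \eqref{cone}.

Let $\omega$ be the left-hand side of \eqref{dual}, which is finite. Along a sequence that realizes $\omega$, the vectors $\rho_i\nabla P(p_i)$ are bounded, so \eqref{cone} gives $\dist(-\nabla\ph(\ox);\NT_\O(\ox))\le\omega$. Theorem~\ref{lower} with $P_k=kP$ and $\zeta=0$ gives $\omega\le|d\ph|_\O(\ox)$. Lemma~\ref{basic}(1) closes this chain of inequalities.
\end{proof}

We say that a smooth reformulation \emph{admits} $\ox$ if, for some $\bar z$, the point $(\ox,\bar z)$ is a limit of $\ve_k$-approximate stationary solutions \eqref{apps} with $\ve_k\to0$.

\begin{Corollary}[\bf the best smooth reformulation]\label{best}
Let $\O$ be locally contractible. For every $C^1$ objective, each smooth reformulation admits all critical points, and the reformulation $P(x,z)\le0$ admits no other points. Hence some smooth reformulation admits only d-stationary (respectively, M-stationary) points for all $C^1$ objectives if and only if $\NT_\O=\widehat N_\O$ (respectively, $\NT_\O=N_\O$).
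\end{Corollary}
\begin{proof}
Apply Theorem~\ref{lower} to $P_k=k\dist(G(\cdot);Y)$. For $G=P$ and $Y=\R_-$ we have $f_\rho=\ph+\rho P$, and all limits lie in $\O\times\{0\}$, so \eqref{dual} applies. The last assertion follows by considering linear objectives and using Lemma~\ref{basic}(2).
\end{proof}

\begin{Remark}[\bf comments and comparison with other results]
The sharpness results in \cite{amrs,ahmrs} keep the constraint functions fixed, and \cite{ks} treats particular relaxations. Corollary~\ref{best} optimizes over all smooth reformulations. Gradients of smooth approximations underlie Warga's derivate containers \cite{war}. Cornet and Czarnecki \cite{cc} approximated epi-Lipschitz sets by smooth sets whose normals are controlled by the Clarke normal cone. Campa and Degiovanni \cite{cd} introduced a convex normal cone that gives a one-sided estimate of the weak slope. In contrast, $\NT_\O$ need not be convex and \eqref{dual} is an equality. We know of no earlier version of Theorem~\ref{main}.

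Two devices in the proof have precedents. Alternately freezing and updating two registers is Branicky's way of simulating a map by a flow \cite{bra}. Circle factors were used by Casson and Gottlieb \cite{cg} to replace fibrations by smooth bundles with compact fibers.

The function $P$ is flat on its zero set and has infeasible plateaus, so we do not propose it for computation. Its role is to show that the bound of Theorem~\ref{lower} is exact. Practical penalties can then be measured against this bound, as in Examples~\ref{mpcc} and \ref{sparse}.
\end{Remark}

\section{Disjunctive constraints}\label{s5}
For $y\in\O$ and $v\in\R^n$ put
$$D_\O(y,v):=\{w\in T_\O(y)\mid\la v,w\ra>0\}.$$
When $v=-\nabla\ph(y)$, this is the set of feasible descent directions, and d-stationarity says that it is empty. For unions of polyhedra, the cone $\NT_\O$ is obtained by replacing ``empty'' with ``not contractible'' and taking limits. The sets $D_\O(y,v)$ are cones over the descending links of piecewise linear Morse theory; compare \cite{bb}.

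\begin{Theorem}[\bf criticality via descent directions]\label{poly}
Let $\O$ be a finite union of convex polyhedra and $\ox\in\O$. Then $v\in\NT_\O(\ox)$ if and only if every neighborhood of $\ox$ contains a point $y\in\O$, possibly $\ox$ itself, such that $D_\O(y,v)$ is not contractible.
\end{Theorem}
\begin{proof}
Near each of its points $y$, the set $\O$ coincides with $y+T_\O(y)$, so we may work with cones. Put $\ell:=-\la v,\cdot\ra$.

\medskip\noindent{\it Step 1: if $K$ is any closed cone and $s_K(0,v)>0$, then $D:=D_K(0,v)$ is contractible.}
Let $H$ be a deformation of positive rate on $(K\cap\B_\dd(0))\times[0,\dd]$, and put $\hat w:=\dd w/(1+\|w\|)$. The identity of $D$ is homotopic along rays to $w\mapsto\hat w$. Continue with $H(\hat w,t)$ as $t$ goes from $0$ to $\dd$, and then with $H(\alpha\hat w,\dd)$ as $\alpha$ goes from $1$ to $0$. These homotopies stay in $D$ and end at the constant $H(0,\dd)\in D$. Since $s_\O$ is lower semicontinuous, this proves the ``if'' part.

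\medskip\noindent{\it Step 2: if $K$ is a finite union of polyhedral cones and $D_K(y,v)$ is contractible for all $y\in K$, then $s_K(0,v)>0$.}
This gives the ``only if'' part, because $T_K$ is constant along open rays. We use induction on $n$; for $n=0$ the hypothesis cannot hold. Since $D\ne\emptyset$, we may assume that $\|v\|=1$.

Let $0\ne y\in K$. Then $T_K(y)=\R y\oplus K'$ for a finite union $K'$ of polyhedral cones in $y^\perp$. If $\ell(y)\ne0$, a translation along $\R y$ shows that $s_K(y,v)>0$. If $\ell(y)=0$, then $D_K(y+y',v)=\R y\oplus D_{K'}(y',v)$ for small $y'\in K'$. The induction hypothesis applies to $K'$, and again $s_K(y,v)>0$.

Apply Lemma~\ref{glue} to $\{y\in K\mid\|y\|=1\}\times\{v\}$, and put
$$q(y):=\|y\|\,g\big(y/\|y\|,\,v,\,\dd_0\min\{1,1/\|y\|\}\big),\qquad q(0):=0.$$
This is a continuous map $K\to K$. With $\gamma:=\kappa\dd_0$, it satisfies
\begin{equation}\label{q}
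\|q(y)-y\|\le\dd_0,\qquad\ell(q(y))\le\ell(y)-\gamma\min\{\|y\|,1\}.
\end{equation}
We now modify $q$ near the origin. Let $A:=\{y\in K\cap\B\mid\ell(y)\le0\}$. The map $q$ sends the unit vectors of $A$ into $D$. Both $D$ and $K$ have the extension property recalled in Section~\ref{s2}. Extending first over $A$ and then over $K\cap\B$, we obtain a continuous map $\tilde q\colon K\to K$ with $\tilde q(A)\subset D$ and $\tilde q(y)=q(y)$ for $\|y\|\ge1$. By compactness there are $\ve\in(0,1)$ and $M>0$ such that, for $y\in K\cap\B$,
$$\ell(\tilde q(y))\le M,\qquad\mbox{and}\quad\ell(\tilde q(y))\le-\ve\;\mbox{ if }\ell(y)\le\ve.$$
By \eqref{q}, the map $q$ never raises $\ell$, and it lowers $\ell$ by at least $\gamma\ve$ wherever $|\ell|\ge\ve$. Choose an integer $N$ with $N\gamma\ve\ge M+1+\gamma$, and let $h:=q^N\circ\tilde q\circ q^N$. We check that $\ell(h(y))\le\ell(y)-\gamma$ for all $y\in K$. Write $y':=q^N(y)$.
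\begin{itemize}
\item If $\|y'\|\ge1$, then $\tilde q$ lowers $\ell(y')$ by at least $\gamma$.
\item If $\|y'\|<1$ and $\ell(y')\le\ve$, then $\ell(h(y))\le-N\gamma\ve\le\ell(y')-\gamma\le\ell(y)-\gamma$.
\item If $\|y'\|<1$ and $\ell(y')>\ve$, then $\ell(y)\ge N\gamma\ve\ge M+\gamma\ge\ell(h(y))+\gamma$.
\end{itemize}
Also $\|h(y)-y\|\le M'$ for a constant $M'$. Hence $H(y,t):=(t/M')\,h(M'y/t)$, with $H(y,0):=y$, is a deformation of rate $\gamma/M'$.
\end{proof}

\begin{Corollary}[\bf M-stationarity requires convexity]\label{dich}
Let $\O$ be a finite union of convex polyhedra. If all its connected components are convex, then $\NT_\O=\widehat N_\O$. Otherwise there is a nonempty open set of points $a\in\R^n$ for which $\ph_a:=\frac12\|\cdot-a\|^2$ has a critical point on $\O$ that is not M-stationary.
\end{Corollary}
\begin{proof}
In the first case each $D_\O(y,v)$ is convex, hence contractible or empty. Since $\widehat N_\O$ then has a closed graph, Theorem~\ref{poly} applies.

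In the second case we replace $\O$ by a nonconvex component, which is relatively open and path connected. A d-stationary point of $\ph_a$ is its unique minimizer on each polyhedron containing that point. So there are finitely many such points, and all are strict local minimizers. By the Bunt--Motzkin theorem, some $a_0$ has two projections onto $\O$. Hence $\ph_a$ has at least two local minimizers for all $a$ near $a_0$. By \cite[Theorem~1]{pau}, for $a$ outside a semialgebraic set of dimension less than $n$, every M-stationary point of $\ph_a$ is d-stationary. Both properties thus hold for all $a$ in a nonempty open set.

Fix such an $a$ and suppose that all critical points are M-stationary. Then they are strict local minimizers $x_1,\dots,x_N$ with $N\ge2$. Choose $r,\eta>0$ such that the balls $\B_{2r}(x_i)$ are disjoint and
$$V_i:=\{y\in\O\cap\B_{2r}(x_i)\mid\ph_a(y)<\ph_a(x_i)+\eta\}\subset\B_r(x_i).$$
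Let $\Gamma\subset\O$ be a path from $x_1$ to $x_2$, and let $W\subset\O$ be a sublevel set of $\ph_a$ containing $\Gamma$. Apply Lemma~\ref{glue} to the compact set $\{(y,a-y)\mid y\in W\setminus\bigcup_iV_i\}$. Put $h(y):=g(y,a-y,\dd)$ with $\dd:=\min\{\dd_0,\kappa,r\}$. Then
$$\ph_a(h(y))\le\ph_a(y)-\tfrac12\la a-y,h(y)-y\ra.$$
So $h$ never raises $\ph_a$, and it lowers $\ph_a$ by at least $\kappa\dd/2$ on $W\setminus\bigcup_iV_i$. It follows that $h(V_i)\subset V_i$ and that $h^k(W)\subset\bigcup_iV_i$ for large $k$. The connected set $h^k(\Gamma)$ is then covered by the disjoint relatively open sets $V_i$ and meets two of them, which is impossible.
\end{proof}

Thus, on these nonconvex sets, a guarantee of M-stationarity cannot come from the first-order test of any regular scheme. It needs something else, such as the irregular penalties of \cite{moh}, projections onto the nonconvex set \cite{lsj}, or combinatorial moves \cite{bm}.

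\subsection{Computing the topological normal cone}
Suppose that $\O$ is a finite union of products of closed intervals. Then $T_\O(y)$ is stable under multiplying single coordinates by nonnegative numbers. Shrinking to zero all coordinates $w_i$ with $v_iw_i\le0$ is a deformation retraction of $D_\O(y,v)$. It shows that $D_\O(y,v)$ is homotopy equivalent to the simplicial complex
\begin{equation}\label{Delta}
\Delta(y,v):=\Big\{\emptyset\ne I\subset\supp v\;\Big|\;\sum_{i\in I}v_i{\bf e}_i\in T_\O(y)\Big\},
\end{equation}
where ${\bf e}_i$ are the coordinate vectors. For a product of such sets, $\Delta$ is the join of the complexes of the factors. Below, a $C^1$ function $P\ge0$ on $\R^n$ with zero set $\O$ is called \emph{optimal} if it satisfies \eqref{cone} without slack variables. As in the proof of Theorem~\ref{main}, it then satisfies \eqref{dual} for all objectives.

\begin{Example}[\bf complementarity constraints]\label{mpcc}
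Let $\mathcal L:=\{(a,b)\in\R^2_+\mid ab=0\}$ and $X:=\R^k_-\times\{0\}^l\times\mathcal L^q$. Then
$$\NT_X(0)=\R^k_+\times\R^l\times\{(v_1,v_2)\mid v_1v_2\ge0\}^q.$$
Consider a $C^1$ program with complementarity constraints whose active constraint gradients are linearly independent at every feasible point. Its critical points are exactly its C-stationary points, so every smooth reformulation admits all of them. For $\O=\mathcal L^q$, the Fischer--Burmeister penalty $\sum_i\big(\sqrt{a_i^2+b_i^2}-a_i-b_i\big)^2$ is optimal.
\end{Example}
\begin{proof}
Each factor of $X$ contributes to \eqref{Delta} the empty complex, one point, or two points. The join is a cone if some factor contributes one point. Otherwise it is a sphere or empty. By Theorem~\ref{poly}, we must decide for each factor whether a nearby base point avoids the one-point complex. For $\R_-$ this means $v_i\ge0$, and for $\{0\}$ there is no condition. At the corner of $\mathcal L$ it means that $v_1,v_2$ are both positive or both nonpositive. On the $i$-th open branch it means $v_i=0$. Together these cases give $v_1v_2\ge0$, the sign condition of C-stationarity.

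The feasible set of the program is locally diffeomorphic to sets of the form $X\times\R^j$. It is therefore locally contractible, and Lemma~\ref{basic}(3) applies. Finally, the two partial derivatives of each Fischer--Burmeister term have nonnegative product. Near an open branch, the direction of the gradient tends to a normal of that branch. This gives \eqref{cone}.
\end{proof}

The Morse-theoretic role of C-stationary points was discovered by Jongen, R\"uckmann and Shikhman \cite{jrs}. Example~\ref{mpcc} and Theorem~\ref{lower} show that no smooth reformulation or regular scheme can exclude these points.

\begin{Example}[\bf sparsity and rank constraints]\label{sparse}
Let $\O$ consist of the vectors in $\R^n$ with at most $r<n$ nonzero entries, or of the $p\times q$ matrices of rank at most $r<p\le q$. Then, respectively,
$$\NT_\O(\ox)=\{v\mid v_i\ox_i=0\mbox{ for all }i\},\qquad\NT_\O(\ox)=\{v\mid v\ox^{\top}=0,\;\ox^{\top}v=0\}.$$
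In particular, every smooth reformulation admits the origin, whatever the objective is. An optimal penalty is the sum $P$ of the squares of all products of $r+1$ distinct coordinates, respectively of all minors of order $r+1$.
\end{Example}
\begin{proof}
In the sparse case let $I:=\supp\ox$. Translations along ${\bf e}_i$, $i\in I$, give ``$\subset$''. If $\supp v$ is the complement of $I$, then $\Delta(\ox,v)$ consists of the subsets of size at most $r-|I|$ of a set of size $n-|I|$. This proper skeleton of a simplex is empty or has nonzero reduced homology modulo $2$. Since $\NT_\O(\ox)$ is closed, ``$\supset$'' follows.

In the matrix case let $\ox$ have rank $r_0$. Near $\ox$, the Schur complement of an invertible block of order $r_0$ is a submersion $F$ with ${\rm rank}\,x=r_0+{\rm rank}\,F(x)$. The claimed cone is the normal space to $F^{-1}(0)$. By Lemma~\ref{basic}(3), it suffices to treat $\ox=0$. By closedness and the singular value decomposition, we may take $v$ diagonal with nonzero diagonal entries. The group $\{\pm1\}^q$ acts on $D_\O(0,v)$ by $w_{ij}\mapsto\sigma_i\sigma_jw_{ij}$, and its fixed points are the diagonal matrices in $D_\O(0,v)$. If $D_\O(0,v)$ were contractible, Smith's theorem \cite[Chapter~III]{bre} would give this fixed set the homology of a point modulo $2$. This contradicts the sparse case. Step~1 of Theorem~\ref{poly} now gives $v\in\NT_\O(0)$.

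For the last assertion, let $V(x)$ be $x_i{\bf e}_i$, respectively $Ax+xB$ with fixed matrices $A,B$. The flow of $V$ acts linearly on the products, respectively on the minors, so $|\la\nabla P,V\ra|\le cP$ for some $c$. The {\L}ojasiewicz inequality $P^\beta\le c'\|\nabla P\|$ holds near $\ox$ with some $\beta\in(0,1)$. If $x_k\to\ox$ and $\rho_k\nabla P(x_k)\to v$, it follows that $\rho_kP(x_k)\to0$. Hence $\la v,V(\ox)\ra=0$ for every such $V$, which means that $v\in\NT_\O(\ox)$.
\end{proof}

These examples have simple multiplier rules. No computable rule exists in general, even for linear programs with complementarity constraints.

\begin{Corollary}[\bf undecidability]\label{undec}
For a graph on $\{1,\dots,n\}$, consider the problem
$$\mbox{minimize}\;-\sum_ix_i\quad\mbox{subject to}\;\;x\in[0,1]^n,\quad x_ix_j=0\;\mbox{ for distinct nonadjacent }i,j.$$
Some smooth reformulation does not admit the origin if and only if the clique complex of the graph is contractible. No algorithm decides, given the graph, whether this is the case.
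\end{Corollary}
\begin{proof}
Let $v=(1,\dots,1)$. Then $\Delta(0,v)$ is the clique complex. For small feasible $y\ne0$, the complex $\Delta(y,v)$ is a cone whose apex is any $i\in\supp y$. Theorem~\ref{poly} and Corollary~\ref{best} give the first assertion. The barycentric subdivision of any finite simplicial complex is a clique complex. Contractibility of finite simplicial complexes is undecidable, as a consequence of Novikov's theorem; see \cite[Appendix]{tan}.
\end{proof}

If the clique complex is acyclic but not contractible, then the origin is unavoidable although all nearby sets $D_\O(y,v)$ are acyclic. So the contractibility in Theorem~\ref{poly} cannot be replaced by a homological test, such as the one that defines the microsupport \cite{ksch}. Our last example shows that the slack variables in Theorem~\ref{main} are needed.

\begin{Example}[\bf a set with no optimal penalty in its own variables]\label{knot}
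Let $\Gamma\subset\R^3$ be a polygonal line that agrees with the first coordinate axis outside a bounded set and is tied in a trefoil knot. Put
$$\O:=\{t(w,1)\mid w\in\Gamma,\;t>0\}\cup\{x\in\R^4\mid x_2=x_3=0,\;x_4\le0\},\qquad\ph(x):=-x_4.$$
Then the origin is not critical. Nevertheless, every $C^1$ function $P\ge0$ on $\R^4$ with zero set $\O$ satisfies $\liminf_{x\to0}\inf_{\rho\ge0}\|\nabla(\ph+\rho P)(x)\|=0$.
\end{Example}
\begin{proof}
The set $\O$ is a finite union of polyhedral cones. Near $y\in\O$ with $y_4\ne0$ it is invariant under small translations along $y$. Near $y\in\O\setminus\{0\}$ with $y_4=0$ it is the plane $\{x_2=x_3=0\}$. In both cases $s_\O(y,{\bf e}_4)>0$, so $D_\O(y,{\bf e}_4)$ is contractible. The set $D_\O(0,{\bf e}_4)$ is homeomorphic to $\Gamma\times(0,\infty)$. By Theorem~\ref{poly}, the origin is not critical.

Suppose that $\dist({\bf e}_4;\R_+\nabla P(x))\ge\sigma>0$ for $\|x\|<r$. At each such $x$, separation gives a unit vector $w$ with $w_4\le-\sigma$ and $\la\nabla P(x),w\ra\ge0$. A partition of unity gives a smooth field $V$ on $\{x\notin\O\mid\|x\|<r\}$ with
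$$\|V\|\le1,\qquad V_4\le-\sigma,\qquad\la\nabla P,V\ra\ge-P.$$
By the last inequality, its trajectories do not reach $\O$ in finite time. Take $r'>0$ with $r'(1+2/\sigma)<r$. Any compact subset of $\R^4\setminus\O$ can be shrunk radially into $\B_{r'}(0)$. Following $V$ for time $2r'/\sigma$ then carries it into $\{x_4<0\}\setminus\O$, which is homotopy equivalent to a circle. Applying this homotopy to pairs of loops shows that the fundamental group of $\R^4\setminus\O$ is abelian. But $\R^4\setminus\O$ is homotopy equivalent to the complement of a trefoil in the $3$-sphere, whose fundamental group is not abelian.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ahmrs} R. Andreani, G. Haeser, L. M. Mito, A. Ramos and L. D. Secchin, On the best achievable quality of limit points of augmented Lagrangian schemes, \emph{Numer. Algorithms} 90 (2022), 851--877.
\bibitem{amrs} R. Andreani, J. M. Mart\'inez, A. Ramos and P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, \emph{SIAM J. Optim.} 26 (2016), 96--110.
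\bibitem{ams} R. Andreani, J. M. Mart\'inez and B. F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, \emph{SIAM J. Optim.} 20 (2010), 3533--3554.
\bibitem{bb} M. Bestvina and N. Brady, Morse theory and finiteness properties of groups, \emph{Invent. Math.} 129 (1997), 445--470.
\bibitem{bm} E. G. Birgin and J. M. Mart\'inez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.
\bibitem{bra} M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, \emph{Theoret. Comput. Sci.} 138 (1995), 67--100.
\bibitem{bre} G. E. Bredon, \emph{Introduction to Compact Transformation Groups}, Academic Press, 1972.
\bibitem{cd} I. Campa and M. Degiovanni, Subdifferential calculus and nonsmooth critical point theory, \emph{SIAM J. Optim.} 10 (2000), 1020--1048.
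\bibitem{cg} A. Casson and D. H. Gottlieb, Fibrations with compact fibres, \emph{Amer. J. Math.} 99 (1977), 159--189.
\bibitem{cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{cc} B. Cornet and M.-O. Czarnecki, Smooth normal approximations of epi-Lipschitzian subsets of $\R^n$, \emph{SIAM J. Control Optim.} 37 (1999), 710--730.
\bibitem{cdm} J.-N. Corvellec, M. Degiovanni and M. Marzocchi, Deformation properties for continuous functionals and critical point theory, \emph{Topol. Methods Nonlinear Anal.} 1 (1993), 151--171.
\bibitem{dm} M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, \emph{Ann. Mat. Pura Appl.} 167 (1994), 73--100.
\bibitem{dm2} M. Degiovanni and M. Marzocchi, Limit of minimax values under $\Gamma$-convergence, \emph{Electron. J. Differential Equations} 2014, No.~266.
\bibitem{hu} S.-T. Hu, \emph{Theory of Retracts}, Wayne State University Press, 1965.
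\bibitem{is} A. Ioffe and E. Schwartzman, Metric critical point theory 1. Morse regularity and homotopic stability of a minimum, \emph{J. Math. Pures Appl.} 75 (1996), 125--153.
\bibitem{jrs} H. Th. Jongen, J.-J. R\"uckmann and V. Shikhman, MPCC: critical point theory, \emph{SIAM J. Optim.} 20 (2009), 473--484.
\bibitem{ks} C. Kanzow and A. Schwartz, The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, \emph{Math. Oper. Res.} 40 (2015), 253--275.
\bibitem{ksch} M. Kashiwara and P. Schapira, \emph{Sheaves on Manifolds}, Springer, 1990.
\bibitem{kat} G. Katriel, Mountain pass theorems and global homeomorphism theorems, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 11 (1994), 189--209.
\bibitem{lsj} P. Liu, H. Shen and X. Jia, A constraint dissolving method for generally constrained optimization over a nonconvex set, arXiv:2611.04954, 2026.
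\bibitem{meh} P. Mehlitz, Asymptotic stationarity and regularity for nonsmooth optimization problems, \emph{J. Nonsmooth Anal. Optim.} 1 (2020); arXiv:2006.09734.
\bibitem{moh} A. Mohammadi, Penalty methods to compute stationary solutions in constrained optimization problems, arXiv:2206.04020, 2022.
\bibitem{pau} E. Pauwels, A note on stationarity in constrained optimization, arXiv:2402.09831, 2024.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{sch} S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, \emph{SIAM J. Optim.} 11 (2001), 918--936.
\bibitem{tan} M. Tancer, Recognition of collapsible complexes is NP-complete, \emph{Discrete Comput. Geom.} 55 (2016), 21--38.
\bibitem{war} J. Warga, Derivate containers, inverse functions, and controllability, in \emph{Calculus of Variations and Control Theory}, Academic Press, 1976, 13--46.
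\end{thebibliography}
\end{document}
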